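\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ID}{\mathrm{I}_d}
\newcommand{\CS}{\mathrm{CS}}
\newcommand{\tod}{\stackrel{\mathcal D}{\longrightarrow}}

\title{A short proof of the limit null distribution of the\\ Ebner--Henze--Strieder test for normality in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Hilbert space limit theorem behind the test for multivariate normality of Ebner, Henze and Strieder. Scaled residuals have exactly the first and second moments of the standard normal law. Hence the summands of the test process can be made orthogonal to all quadratic polynomials without changing the process. After this step, one integration by parts shows that estimating the parameters has no first order effect, and the covariance kernel is read off from the exponential series. The proof applies directly to every non-degenerate normal law and gives an approximation by a sum of independent terms with error of order $n^{-1/2}$. The limit laws under contiguous and fixed alternatives follow in a few more lines.
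\end{abstract}

\section{Introduction}

Many procedures of multivariate analysis presuppose normal data, and a test of this assumption can be calibrated for large samples once its limit null distribution is known. To fix the setting, let $X,X_1,X_2,\ldots$ be independent and identically distributed (i.i.d.) column vectors in $\R^d$, $d\ge1$, with a Lebesgue density. The hypothesis is
\[
H_0:\ X\sim \mathrm N_d(\mu,\Sigma)\ \text{ for some $\mu\in\R^d$ and some positive definite $\Sigma$}.
\]
Put $\overline X_n=n^{-1}\sum_{j=1}^nX_j$ and $S_n=n^{-1}\sum_{j=1}^n(X_j-\overline X_n)(X_j-\overline X_n)^\top$. For $n\ge d+1$ the matrix $S_n$ is almost surely invertible, see \cite{EP}, and its symmetric positive definite square root defines the scaled residuals
\[
Y_{n,j}=S_n^{-1/2}(X_j-\overline X_n),\qquad j=1,\ldots,n .
\]
Let $\psi_n(t)=n^{-1}\sum_{j=1}^n\exp(\mathrm it^\top Y_{n,j})$, $\psi(t)=\exp(-\|t\|^2/2)$ and $w_a(t)=\exp(-a\|t\|^2)$, where $a>0$. Ebner, Henze and Strieder \cite{EHS} reject $H_0$ if
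\[
T_{n,a}=n\int\|\nabla\psi_n(t)+t\psi(t)\|^2\,w_a(t)\,\mathrm dt
\]
is large. With $\CS^\pm(t,x)=\cos(t^\top x)\pm\sin(t^\top x)$, their analysis rests on the process
\begin{equation}\label{Zn}
Z_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\big(Y_{n,j}\CS^+(t,Y_{n,j})-t\psi(t)\big),\qquad t\in\R^d.
\end{equation}
It is a random element of the separable Hilbert space $\HH$ of functions $f:\R^d\to\R^d$ with $\|f\|_\HH^2=\int\|f(t)\|^2w_a(t)\,\mathrm dt<\infty$. Their main result, Theorem 3.1 of \cite{EHS}, says that under $H_0$ the process $Z_n$ converges in $\HH$ to a Gaussian element with an explicit covariance kernel. The aim of this paper is a simpler proof of that theorem.

The proof in \cite{EHS} passes through two auxiliary processes. The first approximation uses a theorem on sample maxima \cite{BN} and bounds for $Y_{n,j}-X_j$ from \cite{DEH}. The second uses the linear expansion of $S_n^{-1/2}$ from \cite{HW}. Its error has two parts, one of which is split into four terms while the other is left to analogy. The kernel is obtained by expanding a product into twelve terms and inserting nine Gaussian expectations.

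Most of this work serves to compute the effect of estimating $\mu$ and $\Sigma$. We remove that effect \emph{before} making any approximation, by an identity that holds for each sample. One Taylor expansion remains, and its linear term has centred coefficients. Thus we need no bounds on maxima, no linear expansion of $S_n^{-1/2}$ and no intermediate process, and the kernel comes from a single scalar expectation. Beyond calculus and elementary probability, the only tool is the central limit theorem for i.i.d.\ elements of a Hilbert space, which \cite{EHS} uses as well.

The ideas we combine have a history. Making a function orthogonal to the scores in order to neutralize estimated parameters is due to Neyman \cite{N}. For the description of estimated empirical processes as projections, see Khmaladze \cite{K} and the references there. Bontemps and Meddahi \cite{BM} use Stein's equation and Hermite polynomials to build moment tests for normality that are insensitive to estimation, and de Wet and Randles \cite{DR} treat quadratic statistics with estimated parameters in general. The closest work concerns the BHEP test, which is based on $\psi_n-\psi$ rather than on its gradient. Its limit process was found by Henze and Wagner \cite{HW}. Ebner, Edelmann, Henze, Ouimet and Richards \cite[(1.7), (1.8), Theorem 3.3]{EEHOR} take that limit as given and determine its spectrum. The function $\psi(t)r(t,x)$ of Section \ref{secbasic} appears there, up to signs, together with its covariance and its orthogonality to quadratic polynomials. For $d=1$, Gkoumas, Papadatos and Trevezas \cite[Lemma 3]{GPT} prove an asymptotic projection formula for finitely many residual sums, and they reach infinite expansions by a separate tail estimate. None of these results is assumed below. A survey of related tests is \cite{EH}.

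Section \ref{secbasic} contains the exact identity and the Taylor expansion, and Section \ref{secnull} deduces the theorem from them. Section \ref{secalt}, which is not needed for this purpose, recovers the limit laws of \cite{EHS} under alternatives. Section \ref{secsum} concludes.

As for notation, $N$ is a vector with law $\mathrm N_d(0,\ID)$, and $\|\cdot\|$ is the Euclidean norm of a vector or a matrix. The coordinates of $x\in\R^d$ are $x^{(1)},\ldots,x^{(d)}$. We add $x^{(0)}=1$ and write $\widetilde x=(1,x^\top)^\top$. The symbol $\partial_k$ always means $\partial/\partial x^{(k)}$, and $C$ is a finite constant, independent of $n$, $t$ and $x$, whose value may change. Convergence in distribution as $n\to\infty$ is written $\tod$. For random elements of $\HH$, the symbols $O_\PP$ and $o_\PP$ refer to $\|\cdot\|_\HH$.

\section{Basic properties of the test process}\label{secbasic}

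Put
\[
e(t,x)=\frac{\CS^-(t,x)}{\psi(t)},\qquad
q(t,x)=1-t^\top x-\tfrac12\,t^\top(xx^\top-\ID)t,\qquad r=q-e .
\]
Then $q(\cdot,x)$ is the second order Taylor polynomial of $e(\cdot,x)$ at $t=0$. Define
\begin{equation}\label{h}
h(t,x)=\nabla_t\big[\psi(t)r(t,x)\big]=x\,\CS^+(t,x)+\nabla_t\big[\psi(t)q(t,x)\big].
\end{equation}
These functions and all their derivatives grow at most polynomially in $x$, locally uniformly in $t$. This justifies each differentiation under a Gaussian expectation and each integration by parts below.

\begin{lemma}\label{lemexact}
Let $s,t\in\R^d$ and $p_2(u)=1+u+u^2/2$. Then
\begin{enumerate}
\item[(a)] $Z_n(t)=n^{-1/2}\sum_{j=1}^nh(t,Y_{n,j})$;
\item[(b)] $\E[p(N)h(t,N)]=0$ for each polynomial $p$ of degree at most two;
\item[(c)] $\E[h(s,N)h(t,N)^\top]=\nabla_s\nabla_t^\top\big[\psi(s)\psi(t)\{\exp(s^\top t)-p_2(s^\top t)\}\big]$.
\end{enumerate}
\end{lemma}

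\begin{proof}
Since $\sum_jY_{n,j}=0$ and $\sum_jY_{n,j}Y_{n,j}^\top=n\ID$, we have $\sum_jq(t,Y_{n,j})=n$ for all $t$. Together with $\nabla\psi(t)=-t\psi(t)$, this gives (a).

The identity $\CS^-(s,x)\CS^-(t,x)=\cos((s-t)^\top x)-\sin((s+t)^\top x)$ yields
\[
\E[e(s,N)e(t,N)]=\frac{\psi(s-t)}{\psi(s)\psi(t)}=\exp(s^\top t).
\]
Take second order Taylor polynomials at the origin on both sides, first in $s$ and then also in $t$. This gives
\[
\E[q(s,N)e(t,N)]=p_2(s^\top t)=\E[q(s,N)q(t,N)],
\]
and therefore
\begin{equation}\label{orth}
\E[q(s,N)r(t,N)]=0,\qquad \E[r(s,N)r(t,N)]=\exp(s^\top t)-p_2(s^\top t).
\end{equation}
Comparing coefficients in $s$, the first equation shows that $r(t,N)$ is orthogonal to $1$ and to the entries of $N$ and $NN^\top-\ID$, hence to $p(N)$. Multiplying by $\psi(t)$ and applying $\nabla_t$, we obtain (b). Multiplying the second equation in \eqref{orth} by $\psi(s)\psi(t)$ and applying $\nabla_s\nabla_t^\top$, we obtain (c).
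\end{proof}

The next step does not involve normality. Suppose that $\E\|X\|^4<\infty$, and let $\mu$ and $\Sigma$ be the mean and the covariance matrix of $X$. With $U_j=\Sigma^{-1/2}(X_j-\mu)$, we have
\[
Y_{n,j}=U_j+M_n\widetilde U_j,\qquad
M_n=\big(S_n^{-1/2}(\mu-\overline X_n),\ S_n^{-1/2}\Sigma^{1/2}-\ID\big).
\]
The matrix $M_n$ has entries $M_n^{(k,\ell)}$, where $1\le k\le d$ and $0\le\ell\le d$. The square root is smooth on positive definite matrices by the inverse function theorem, since the derivative $H\mapsto BH+HB$ of $B\mapsto B^2$ is invertible there. So $M_n$ is a function of the first and second sample moments that is smooth near the population moments and vanishes at them. The sample moments have variances $O(1/n)$, whence
\begin{equation}\label{rate}
\|M_n\|=O_\PP(n^{-1/2}).
\end{equation}

\begin{lemma}\label{lemtaylor}
Let $\E\|X\|^4<\infty$. Let $f:\R^d\times\R^d\to\R^d$ be smooth, and let the first and second partial derivatives of $f(t,x)$ in $x$ have norm at most $C(1+\|t\|^2)(1+\|x\|)$. Then, in $\HH$,
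\[
\frac1{\sqrt n}\sum_{j=1}^n\big(f(\cdot,Y_{n,j})-f(\cdot,U_j)\big)
=\sum_{k,\ell}\sqrt n\,M_n^{(k,\ell)}\,\E\big[U_1^{(\ell)}\partial_kf(\cdot,U_1)\big]+O_\PP(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
By \eqref{rate}, the event $\{\|M_n\|\le1\}$ has probability tending to one. On this event, $1+\|x\|\le3\|\widetilde U_j\|$ for each $x$ on the segment from $U_j$ to $Y_{n,j}$. By Taylor's formula, the left-hand side at $t$ then equals
\[
\sum_{k,\ell}\sqrt n\,M_n^{(k,\ell)}\,\frac1n\sum_{j=1}^nU_j^{(\ell)}\partial_kf(t,U_j)+R_n(t),
\qquad
\|R_n(t)\|\le C(1+\|t\|^2)\sqrt n\,\|M_n\|^2\,\frac1n\sum_{j=1}^n\|\widetilde U_j\|^3 .
\]
Since $\E\|\widetilde U_1\|^3<\infty$, \eqref{rate} gives $\|R_n\|_\HH=O_\PP(n^{-1/2})$. For fixed $k$ and $\ell$, the elements $\xi_j=U_j^{(\ell)}\partial_kf(\cdot,U_j)$ of $\HH$ are i.i.d., so that
\[
\E\Big\|\frac1n\sum_{j=1}^n\xi_j-\E\xi_1\Big\|_\HH^2\le\frac1n\,\E\|\xi_1\|_\HH^2\le\frac Cn\,\E\|\widetilde U_1\|^4 .
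\]
As $\sqrt n\,\|M_n\|=O_\PP(1)$, replacing each average by its mean causes an error $O_\PP(n^{-1/2})$.
\end{proof}

The function $x\,\CS^+(t,x)$ satisfies the hypothesis of Lemma \ref{lemtaylor}, because $|\CS^\pm|\le2$ and $\partial_k\CS^\pm=\pm t^{(k)}\CS^\mp$. So does $h$, because the last term in \eqref{h} is a quadratic polynomial in $x$ whose coefficients are bounded functions of $t$. For the same reasons, $\|h(t,x)\|\le C(1+\|x\|^2)$.

\section{The limit null distribution of $T_{n,a}$}\label{secnull}

We use the central limit theorem in the following form, see \cite[Theorem 2.7]{B}. If $\xi_1,\xi_2,\ldots$ are i.i.d.\ centred elements of a separable Hilbert space with $\E\|\xi_1\|^2<\infty$, then $n^{-1/2}\sum_{j=1}^n\xi_j$ converges in distribution to a centred Gaussian element with the covariance operator of $\xi_1$. In $\HH$, by Fubini's theorem, this is the integral operator with matrix kernel $\E[\xi_1(s)\xi_1(t)^\top]$.

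We can now prove Theorem 3.1 of \cite{EHS}.

\begin{theorem}\label{thmnull}
If $H_0$ holds, then $Z_n\tod Z$ in $\HH$, where $Z$ is a centred Gaussian element with covariance matrix kernel
\begin{align}
K(s,t)={}&\big(\ID-(s-t)(s-t)^\top\big)\psi(s-t)\label{K}\\
&+\Big(ss^\top+tt^\top-ts^\top-st^\top-\ID+s^\top t\,(ss^\top+tt^\top-st^\top-\ID)-\frac{(s^\top t)^2}2\,st^\top\Big)\psi(s)\psi(t).\nonumber
\end{align}
\end{theorem}

\begin{proof}
Under $H_0$, the $U_j$ are independent copies of $N$. For $1\le k\le d$ and $0\le\ell\le d$, integration by parts (Stein's identity \cite{S}) and Lemma \ref{lemexact}(b) give
\[
\E\big[N^{(\ell)}\partial_kh(t,N)\big]=\E\big[(N^{(k)}N^{(\ell)}-\delta_{k\ell})\,h(t,N)\big]=0 .
\]
Thus the sum over $k,\ell$ in Lemma \ref{lemtaylor} vanishes for $f=h$, and Lemma \ref{lemexact}(a) becomes
\begin{equation}\label{iid}
Z_n=\frac1{\sqrt n}\sum_{j=1}^nh(\cdot,U_j)+O_\PP(n^{-1/2}).
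\end{equation}
The summands are i.i.d.\ and square integrable, and they are centred by Lemma \ref{lemexact}(b). The central limit theorem and Slutsky's lemma give a centred Gaussian limit with the kernel in Lemma \ref{lemexact}(c).

To write this kernel out, let $u=s^\top t$. For smooth $F:\R\to\R$, the product rule gives
\[
\nabla_s\nabla_t^\top\big[\psi(s)\psi(t)F(u)\big]
=\psi(s)\psi(t)\big\{F(u)\,st^\top+F'(u)(\ID-ss^\top-tt^\top)+F''(u)\,ts^\top\big\}.
\]
For $F=\exp$ this is the first line of \eqref{K}, and for $F=-p_2$ it is the second.
\end{proof}

The real part of $\nabla\psi_n(t)+t\psi(t)$ is odd in $t$ and the imaginary part is even, so the two are orthogonal in $\HH$. Since $Z_n/\sqrt n$ is the imaginary part minus the real part, we have $T_{n,a}=\|Z_n\|_\HH^2$. Continuity of the norm now settles the limit of the test statistic.

\begin{corollary}
If $H_0$ holds, then $T_{n,a}\tod\|Z\|_\HH^2$.
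\end{corollary}

In \cite{EHS}, the affine invariance of $T_{n,a}$ is used to restrict attention to $\mu=0$ and $\Sigma=\ID$. The proof above needs no such reduction and gives the convergence of the process itself for all $\mu$ and $\Sigma$. Carrying out the differentiation in \eqref{h} gives
\[
h(t,x)=x\,\CS^+(t,x)-\big\{t+x-(t^\top x)t+\tfrac12(2\ID-tt^\top)(xx^\top-\ID)t\big\}\psi(t).
\]
This is the summand $Z^{**}(x,t)$ at which the approximations of \cite{EHS} arrive. The expanded form was not needed here.

\section{Limit behavior of $T_{n,a}$ under alternatives}\label{secalt}

The two lemmas also yield Theorems 4.1 and 4.6 of \cite{EHS}. For contiguous alternatives, let $\varphi$ be the density of $N$, and let $g$ be bounded and measurable with $\E g(N)=0$.

\begin{theorem}
For large $n$, let the $n$ observations be i.i.d.\ with density $\varphi\,(1+g/\sqrt n)$. Then $Z_n\tod Z+c$ in $\HH$, where $c(t)=\E[g(N)h(t,N)]$. Consequently, $T_{n,a}\tod\|Z+c\|_\HH^2$.
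\end{theorem}

\begin{proof}
We follow the usual proof of Le Cam's third lemma. Let the $X_j$ be standard normal, and put $\sigma^2=\E g(N)^2$ and $L_n=\prod_{j=1}^n(1+g(X_j)/\sqrt n)$. Since $g$ is bounded, the law of large numbers gives $\log L_n=n^{-1/2}\sum_jg(X_j)-\sigma^2/2+o_\PP(1)$. By \eqref{iid} and the central limit theorem in $\HH\times\R$,
\[
(Z_n,L_n)\tod\big(Z,\exp(G-\sigma^2/2)\big),
\]
where $(Z,G)$ is centred Gaussian with $\E G^2=\sigma^2$ and $\E[GZ]=c$. The $L_n$ are uniformly integrable, since $\E L_n^2=(1+\sigma^2/n)^n\le\exp(\sigma^2)$. Hence, for each bounded continuous $\Phi$ on $\HH$,
\[
\E[\Phi(Z_n)L_n]\longrightarrow\E\big[\Phi(Z)\exp(G-\sigma^2/2)\big].
\]
The left-hand side is the expectation of $\Phi(Z_n)$ under the alternative, and the right-hand side defines a probability law on $\HH$. Its characteristic functional at $y\in\HH$ equals $\exp(\mathrm i\langle y,c\rangle_\HH-\frac12\E\langle y,Z\rangle_\HH^2)$, so it is the law of $Z+c$.
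\end{proof}

For a fixed alternative, assume as in \cite{EHS} that $\E X=0$ and $\E[XX^\top]=\ID$. Let $f(t,x)=x\,\CS^+(t,x)$, which has the Jacobian matrix $J(t,x)=\CS^+(t,x)\ID+\CS^-(t,x)xt^\top$ with respect to $x$. Put $z(t)=\E f(t,X)-t\psi(t)$, $\Delta_a=\|z\|_\HH^2$ and
\[
v(t,x)=f(t,x)-\E f(t,X)-\E\Big[J(t,X)\big\{x+\tfrac12(xx^\top-\ID)X\big\}\Big].
\]
After inserting $J$, this is the function denoted by $w(t,x)$ in display (21) of \cite{EHS}.

\begin{theorem}
If $\E\|X\|^4<\infty$, then
\[
\sqrt n\Big(\frac{T_{n,a}}n-\Delta_a\Big)\tod\mathrm N(0,\sigma_a^2),\qquad\text{where }\ \sigma_a^2=4\,\E\langle v(\cdot,X),z\rangle_\HH^2 .
\]
\end{theorem}

\begin{proof}
Here $U_j=X_j$. The derivative of $S\mapsto S^{-1/2}$ at $\ID$ is $H\mapsto-H/2$, so that
\[
\sqrt n\,M_n=-\frac1{\sqrt n}\sum_{j=1}^n\big(X_j,\ \tfrac12(X_jX_j^\top-\ID)\big)+o_\PP(1).
\]
Substituting this into Lemma \ref{lemtaylor}, we find
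\[
V_n:=Z_n-\sqrt n\,z=\frac1{\sqrt n}\sum_{j=1}^nv(\cdot,X_j)+o_\PP(1).
\]
The summands are i.i.d.\ and centred. They are square integrable because $\|v(t,x)\|\le C(1+\|t\|)(1+\|x\|^2)$. Hence $\|V_n\|_\HH=O_\PP(1)$ and $2\langle V_n,z\rangle_\HH\tod\mathrm N(0,\sigma_a^2)$. As in \cite{BEH,EHS}, the identity
\[
\sqrt n\,(T_{n,a}/n-\Delta_a)=2\langle V_n,z\rangle_\HH+n^{-1/2}\|V_n\|_\HH^2
\]
finishes the proof.
\end{proof}

\section{Summary and outlook}\label{secsum}

The process $Z_n$ is exactly a normalized sum, over the scaled residuals, of a function orthogonal to the quadratic polynomials. By Stein's identity, such a sum changes only by $O_\PP(n^{-1/2})$ when the residuals are replaced by the true standardized observations. The same orthogonality explains the kernel \eqref{K}: it arises by deleting the first three terms of the series for $\exp(s^\top t)$, multiplying by $\psi(s)\psi(t)$, and differentiating once in each variable.

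The weight entered the proof of Theorem \ref{thmnull} only through $\int(1+\|t\|^4)w_a(t)\,\mathrm dt<\infty$, so that theorem and \eqref{iid} hold for every nonnegative weight with this property. We have not examined whether a quantitative version of \eqref{iid} gives useful error bounds for asymptotic critical values, in particular when $d$ grows with $n$.

\end{document}
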